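# A Short Proof That Payoffs in Symmetrized Chopstick Auctions Can Be Computed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaźmierowski and Dziubiński studied two-player conflicts with $n$ battlefields of equal value, in which the payoff is any given function of the numbers of battlefields won and lost. Their main result is that the payoff from a pair of symmetrized pure strategies can be computed with $O(n^7)$ arithmetic operations and $O(n^4)$ stored numbers. We give a short proof of this result in the same generality. One application of Ryser's inclusion–exclusion formula replaces their counting of rook placements, and the bounds become $O(n^6)$ and $O(n^3)$. An independent, slightly longer argument lowers them to $O(n^3)$ and $O(n^2)$.

## 1 Introduction

Parties campaigning in many districts and bidders in simultaneous auctions face the same problem: one budget has to be split among several contests. Games of this kind are known as *conflicts with multiple battlefields* [11]. In the Colonel Blotto game [3] the outcomes of the contests are added up. In a chopstick auction only a majority of them is worth anything, so the expected payoff cannot be computed one battlefield at a time.

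When all battlefields have the same value, an equilibrium can be sought among mixtures of *symmetric strategies*, which fix the amounts to be deployed and send them to the battlefields in random order. This shrinks the payoff matrix, but each entry becomes an average over $n!$ permutations. The main contribution of Kaźmierowski and Dziubiński [10], the *clash matrix algorithm*, evaluates this average with $O(n^7)$ arithmetic operations.

In this paper we give a simpler proof of that result. The proof in [10] views a permutation as a placement of non-attacking rooks. It cuts the board along its blocks of ties and counts partial placements on the remaining sub-boards. At each cut it divides the rooks among four regions, accounting for the rows and columns that each region takes from the others.

All of this bookkeeping serves one constraint, that no column is used twice. We remove the constraint at the start, by inclusion–exclusion. The rows then choose their columns independently from an allowed set, and a row needs to know only how many allowed columns it beats, ties with and loses to. No partial placements, cuts or boundary cases remain. The whole proof is in Section 4 and relies on no outside result.

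### 1.1 Related literature

Symmetrization was used for the Colonel Blotto game by Hart [8] and extended to general aggregation functions in [10]. The latter paper contains the only earlier proof of the payoff result that we know. From it we take the model, the clash matrix and the reduction to counting permutations by wins and losses. Its results on the hardness of best responses and on the double oracle method are separate, and we do not treat them.

The inclusion–exclusion formula for the permanent is due to Ryser [13]. Grouping equal rows or columns in that formula by binomial coefficients is also standard; see, for example, [5]. Grouping alone leaves exponentially many terms when there are many distinct columns. What we add is that, for a clash matrix, each term factors over consecutive prefix counts of the allowed set. Methods for wider classes of structured instances include the counting of matchings in graphs of bounded clique-width [12] and the recent permanent formulas of Anwar [1]. We do not use them.

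Our faster algorithm adapts classical rook theory. Adding artificial columns to obtain a product is the idea of Goldman, Joichi and White [7], and counting permutations with marked positions goes back to Kaplansky and Riordan [9]. Without ties, our Propositions 2 and 3 amount to a known identity for the hit numbers of a Ferrers board (see [4] for this theory). When the two strategies are equal, the problem is to count excedances and fixed points of multiset permutations. Closely related product formulas for that case appear in the work of Askey and Ismail [2], Gessel [6] and Zeng [14].

Sections 2 and 3 recall the model and its symmetrization. Section 4 proves the main result, Section 5 gives the faster algorithm, and Section 6 concludes.

## 2 Model

Players $\mathsf A$ and $\mathsf B$ hold $D_{\mathsf A}$ and $D_{\mathsf B}$ indivisible resources, and the battlefields form the set $[n]=\{1,\dots,n\}$. A pure strategy of player $C$ is a vector of $n$ non-negative integers with sum $D_C$. If $\mathsf A$ plays $a$ and $\mathsf B$ plays $b$, then $\mathsf A$ wins, ties or loses battlefield $i$ according to whether $a_i>b_i$, $a_i=b_i$ or $a_i<b_i$.

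**Definition 1 (Aggregation function).** An aggregation function assigns a number $f_n(w,l)$ to each pair of integers $w,l\ge 0$ with $w+l\le n$. If $\mathsf A$ wins $w$ battlefields and loses $l$, then $\mathsf A$ receives $f_n(w,l)$ and $\mathsf B$ receives $-f_n(w,l)$.

This covers every function of the battlefield outcomes that ignores their order, which is the class considered in [10]. Examples are $w-l$ (Colonel Blotto), $\operatorname{sign}(w-l)$ (more than opponent) and $[w>n/2]-[l>n/2]$ (majoritarian, as in chopstick auctions). A condition in square brackets stands for $1$ if it holds and $0$ otherwise.

As in [10], we count arithmetic operations (including comparisons), measure memory in stored numbers, and take the values of $f_n$ as given. We set $\binom pq=0$ unless $0\le q\le p$, and $0^0=1$.

## 3 Symmetrized model

Let $P_n$ be the set of permutations of $[n]$.

**Definition 2 (Symmetric strategy).** For a pure strategy $s$, the symmetric strategy $\sigma(s)$ draws $q\in P_n$ uniformly and plays $(s_{q(1)},\dots,s_{q(n)})$.

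Against a mixture of symmetric strategies, all rearrangements of $s$ earn the same payoff, so $s$ and $\sigma(s)$ do equally well. Hence an equilibrium of the game restricted to symmetric strategies is an equilibrium of the original game [8, 10].

From now on fix pure strategies $a$ of $\mathsf A$ and $b$ of $\mathsf B$. For $p\in P_n$, let $W(p)$, $T(p)$ and $L(p)$ count the indices $i$ with $a_i>b_{p(i)}$, $a_i=b_{p(i)}$ and $a_i<b_{p(i)}$, respectively. Let $h(w,l)$ be the number of $p\in P_n$ with $W(p)=w$ and $L(p)=l$.

If the players independently draw $q$ and $q'$, then $a_i$ faces $b_{p(i)}$, where $p=q'\circ q^{-1}$ is uniform on $P_n$. The expected payoff to $\mathsf A$ is therefore

$$
\Pi\bigl(\sigma(a),\sigma(b)\bigr)=\frac1{n!}\sum_{w+l\le n}h(w,l)\,f_n(w,l).\tag{1}
$$

## 4 Computing payoffs from symmetric strategies

The following theorem implies the main result of [10], where the bounds are $O(n^7)$ and $O(n^4)$.

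**Theorem 1.** *For all budgets, every aggregation function and every pair of pure strategies $a,b$, the numbers $h(w,l)$ and the payoff $\Pi(\sigma(a),\sigma(b))$ can be computed with $O(n^6)$ arithmetic operations and $O(n^3)$ stored numbers.*

### 4.1 Weighted clash matrix

Let $x$ and $y$ be variables, and define the $n\times n$ matrix $M$ by

$$
M_{ij}=\begin{cases}x&\text{if }a_i>b_j,\\ 1&\text{if }a_i=b_j,\\ y&\text{if }a_i<b_j.\end{cases}
$$

By (1), it is enough to find the coefficients of its permanent,

$$
G=\sum_{p\in P_n}\prod_{i=1}^n M_{i,p(i)}=\sum_{w+l\le n}h(w,l)\,x^wy^l .
$$

Let $v_1<\dots<v_m$ be the distinct numbers occurring in $a$ or $b$, so that $m\le 2n$. Let $v_r$ occur $\alpha_r$ times in $a$ and $\beta_r$ times in $b$.

### 4.2 Recursive formula

For $r\in[m]$ and integers $0\le c\le d\le k\le n$, put

$$
Q^k_r(c,d)=\binom{\beta_r}{d-c}\,\bigl(cx+(d-c)+(k-d)y\bigr)^{\alpha_r},
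$$

and define polynomials $F^k_r(d)$ by

$$
F^k_0(d)=[d=0],\qquad F^k_r(d)=\sum_{c=0}^{d}F^k_{r-1}(c)\,Q^k_r(c,d).\tag{2}
$$

**Proposition 1.** $\displaystyle G=\sum_{k=0}^n(-1)^{n-k}F^k_m(k)$.

*Proof.* Ryser's formula states that

$$
G=\sum_{S\subseteq[n]}(-1)^{n-|S|}\prod_{i=1}^n\sum_{j\in S}M_{ij}.\tag{3}
$$

To verify it, expand the products. A map $g\colon[n]\to[n]$ contributes $\prod_iM_{i,g(i)}$ with coefficient $\sum_{S\supseteq g([n])}(-1)^{n-|S|}$. This coefficient is $1$ if $g$ is onto and $0$ otherwise.

Take a set $S$ of size $k$. Put $c_0=0$ and $c_r=|\{j\in S:b_j\le v_r\}|$. A row $i$ with $a_i=v_r$ beats $c_{r-1}$ columns of $S$, ties with $c_r-c_{r-1}$ and loses to $k-c_r$. Thus each of the $\alpha_r$ such rows has

$$
\sum_{j\in S}M_{ij}=c_{r-1}x+(c_r-c_{r-1})+(k-c_r)y .
$$

A given sequence $0=c_0\le\dots\le c_m=k$ arises from exactly $\prod_r\binom{\beta_r}{c_r-c_{r-1}}$ sets $S$. Hence

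$$
\sum_{|S|=k}\prod_{i=1}^n\sum_{j\in S}M_{ij}=\sum_{0=c_0\le\dots\le c_m=k}\ \prod_{r=1}^mQ^k_r(c_{r-1},c_r)=F^k_m(k),
$$

where the last equality is (2) unrolled. Substituting into (3) proves the claim. ∎

**Example 1.** For the pair $a=(3,1,0)$, $b=(2,2,0)$ used in [10], we have $m=4$ and

$$
M=\begin{pmatrix}x&x&x\\ y&y&x\\ y&y&1\end{pmatrix},\qquad
\begin{aligned}
F^0_4(0)&=0,\\
F^1_4(1)&=x^2+2xy^2,\\
F^2_4(2)&=4x^2+4xy+4x^2y+12xy^2,\\
F^3_4(3)&=3x^2+6xy+6x^2y+12xy^2.
\end{aligned}
$$

The alternating sum is $2xy+2x^2y+2xy^2$, which is the permanent of $M$.

### 4.3 Dynamic algorithm

**Algorithm 1 (Payoff from a pair of symmetric strategies).**

1. Sort the entries of $a$ and $b$ to find the $\alpha_r$ and $\beta_r$. Build Pascal's triangle up to row $n$, and set $G\leftarrow0$.
2. For $k=0,\dots,n$, compute the lists $\bigl(F^k_r(d)\bigr)_{0\le d\le k}$ for $r=0,\dots,m$ by (2), and add $(-1)^{n-k}F^k_m(k)$ to $G$.
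3. Read the coefficients $h(w,l)$ from $G$ and return the value of (1).

*Proof of Theorem 1.* The algorithm is correct by Proposition 1. Steps 1 and 3 take $O(n^2)$ operations.

Since $\sum_r\alpha_r=n$, every polynomial in step 2 has degree at most $n$, and so has $O(n^2)$ coefficients. One term of (2) needs $\alpha_r+1$ multiplications by a linear polynomial or a constant, each costing $O(n^2)$. For fixed $k,r,d$, only the at most $\beta_r+1$ terms with $d-c\le\beta_r$ are needed. There are $O(n^2)$ pairs $(k,d)$, and

$$
\sum_{r=1}^m(\alpha_r+1)(\beta_r+1)\le(n+m)^2\le 9n^2,
$$

so the total cost is $O(n^6)$. Only two consecutive lists have to be kept, and they hold $O(n^3)$ numbers. ∎

The integers involved are short. Each $F^k_r(d)$ has non-negative coefficients, and setting $x=y=1$ in (2) shows that their sum is at most $\prod_{q\le r}2^{\beta_q}n^{\alpha_q}\le(2n)^n$. Step 2 therefore uses integers of $O(n\log n)$ bits.

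## 5 A faster algorithm

The proof of the result of [10] is now complete. This section improves the bounds by a separate argument, keeping the notation $v_r,\alpha_r,\beta_r$.

**Theorem 2.** *In the setting of Theorem 1, $O(n^3)$ arithmetic operations and $O(n^2)$ stored numbers suffice. For the majoritarian aggregation function, the payoff alone can be computed with $O(n^2)$ operations.*

### 5.1 Assignments without losses

We call $a_i$ the value of row $i$ and $b_j$ the value of column $j$. Given an integer $z\ge0$, add $z$ *dummy columns* with values $b_{n+1}=\dots=b_{n+z}=-1$. Every row beats every dummy column.

**Definition 3.** For $0\le t\le n$, let $N(z,t)$ be the number of injections $g\colon[n]\to[n+z]$ such that $a_i\ge b_{g(i)}$ for all $i$, with equality for exactly $t$ indices.

We count these injections in two ways. Put $\delta_r=\sum_{q<r}(\beta_q-\alpha_q)$, and let $u$ be a variable.

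**Proposition 2.** *For every integer $z\ge0$,*

$$
\sum_{t=0}^nN(z,t)\,u^t=\prod_{r=1}^m\left(\alpha_r!\sum_{j=0}^{\alpha_r}\binom{\beta_r}{j}\binom{z+\delta_r}{\alpha_r-j}u^j\right).\tag{4}
$$

*Proof.* Rows of value below $v_r$ can use only columns of value below $v_r$. The number of such columns minus the number of such rows is $z+\delta_r$. If this is negative for some $r$, then there is no injection of the required kind and the $r$-th factor is zero, so (4) holds.

Otherwise, assign the rows in increasing order of value. When we reach $v_r$, the free columns include all $\beta_r$ columns of value $v_r$ and exactly $z+\delta_r$ columns of smaller value, whatever the earlier choices were. To create $j$ ties, choose $j$ columns of the first kind and $\alpha_r-j$ of the second. Then match them with the rows of value $v_r$ in one of $\alpha_r!$ ways. This gives the $r$-th factor. ∎

**Proposition 3.** *For all integers $z\ge0$ and $0\le t\le n$,*

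$$
N(z,t)=\sum_{p\in P_n}\binom{T(p)}{t}\binom{z+W(p)}{n-t}.\tag{5}
$$

*Proof.* The right side counts the ways to choose $p$, then $t$ of its tied rows, and then $n-t$ objects from among its winning rows and the dummy columns. Let $I$ be the set of all chosen rows and $Z$ the set of chosen dummy columns, so that $|I|+|Z|=n$.

Let $\varphi$ fix each column of $p(I)$ and map $[n]\setminus p(I)$ onto $Z$ in increasing order. Then $g=\varphi\circ p$ is an injection with no losses and exactly $t$ ties.

Conversely, every such injection $g$ arises from exactly one triple $(p,I,Z)$. We must take $I=g^{-1}([n])$, $Z=g([n])\setminus[n]$ and $p(I)=g(I)$. These determine $\varphi$, and hence $p=\varphi^{-1}\circ g$. This permutation agrees with $g$ on $I$, so $t$ rows of $I$ are tied under $p$ and the others are winning, as required. ∎

### 5.2 Recovering the payoff

*Proof of Theorem 2.* Find the $\alpha_r$, $\beta_r$ and $\delta_r$, and tabulate factorials and Pascal's triangle up to $2n$. For each $z=0,\dots,n$, expand (4). The partial products have degree at most $n$, so multiplying by the $r$-th factor costs $O(n(\alpha_r+1))$. This is $O(n^2)$ for each $z$, and $O(n^3)$ for the whole table $N$.

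Define

$$
e(w,t)=\sum_{p\,:\,W(p)=w}\binom{T(p)}t ,
$$

which vanishes if $w+t>n$. For $w+t\le n$, put $z=n-t-w$ in (5). The terms with $W(p)<w$ vanish, and we obtain

$$
e(w,t)=N(n-t-w,\,t)-\sum_{w'=w+1}^{n-t}\binom{n-t+w'-w}{n-t}\,e(w',t).\tag{6}
$$

Grouping the permutations in the definition of $e(w,t)$ by their number of ties gives

$$
h(w,\,n-w-t)=e(w,t)-\sum_{t'=t+1}^{n-w}\binom{t'}{t}\,h(w,\,n-w-t').\tag{7}
$$

For each $t$, use (6) in decreasing order of $w$. Then, for each $w$, use (7) in decreasing order of $t$. Finally apply (1). The tables have $O(n^2)$ entries, and each use of (6) or (7) costs $O(n)$. This proves the first claim.

For the majoritarian function, (1) involves only the number of permutations with $W(p)>n/2$ and the number with $L(p)>n/2$. The first is $\sum_{w>n/2}e(w,0)$. It requires only the constant terms of (4), at cost $O(n)$ for each $z$, and the case $t=0$ of (6). The second is found in the same way with $a$ and $b$ exchanged. The total cost is $O(n^2)$. ∎

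## 6 Conclusions

With battlefields of equal value, the payoff from a pair of symmetric strategies can be read from one permanent. Ryser's formula turns this permanent into a sum over sequences of prefix counts, which the recursion (2) evaluates. This proves the main result of [10] for every aggregation function in their model. A separate double count reduces the cost from their $O(n^7)$ arithmetic operations to $O(n^3)$.

Either algorithm can replace the clash matrix algorithm in the equilibrium computations of [10]. Both use subtraction, so they should be run in exact integer arithmetic, and we have not measured their running times in practice. The bounds concern one entry of the payoff matrix and do not give a polynomial-time algorithm for finding an equilibrium.
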